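\documentclass[11pt]{article}
\usepackage[margin=1.15in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm}
\usepackage[noend]{algpseudocode}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}

\newcommand{\D}{\mathcal{D}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\by}{\mathbf{y}}
\newcommand{\bv}{\mathbf{v}}
\DeclareMathOperator{\clip}{clip}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\err}{err}

\title{One Small Eigenvalue Implies Learnability:\\ A Short Proof of the Goel--Klivans Theorem}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We revisit the theorem of Goel and Klivans that eigenvalue decay of the Gram matrix makes kernel classes of very large norm, and hence certain neural networks, efficiently learnable in the agnostic model. We give a short proof whose only outside ingredients are Hoeffding's inequality and Cauchy's interlacing theorem. It uses no Nystr\"om sampling, compression, uniform convergence, regret bound or martingale, and it inspects a single eigenvalue. The theorem is recovered in full, with smaller sample complexity and with no bound on the values of the kernel.
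\end{abstract}

\section{Introduction}

Many neural networks can be approximated by linear functions in a reproducing kernel Hilbert space (RKHS), which turns learning them into a convex problem \cite{ZLJ,GKKT}. The price is that the squared norm $B$ of the approximator is often exponential in the parameters of the network, while the usual generalization bounds need a sample of size at least linear in $B$.

Goel and Klivans \cite{GK} showed that this price drops sharply when the eigenvalues of the empirical Gram matrix decay. Their proof perturbs the Gram matrix, sparsifies the regression solution by recursive Nystr\"om sampling \cite{MM}, rounds the coefficients, counts their bits, and applies a generalization theorem for compression schemes \cite{DMY}. In this paper we prove their theorem without any of these steps.

\subsection{Our Contributions}

Here is the result, with constants and the confidence parameter suppressed.

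\begin{theorem}[Informal]\label{thm:informal}
Let $\cC$ be approximated by functions of squared norm at most $B$ in an RKHS, and let $\lambda_1\ge\dots\ge\lambda_m$ be the eigenvalues of the normalized Gram matrix of $m$ random examples. Then $\cC$ is agnostically learnable to error $\epsilon$, in time polynomial in $m$ and the dimension, with
\begin{enumerate}
\item $m=\tilde O(B^{1/p}/\epsilon^{1+2/p}+1/\epsilon^2)$ when $\lambda_j=O(j^{-p})$;
\item $m=\tilde O(\log B/\epsilon+1/\epsilon^2)$ when $\lambda_j=O(e^{-j})$.
\end{enumerate}
\end{theorem}

The corresponding bounds in \cite{GK} are $\tilde O(B^{1/p}/\epsilon^{2+3/p})$ and $\tilde O(\log B/\epsilon^2)$.

The proof rests on two observations. First, ridge regression maps labels to fitted values through a matrix $H$. Replacing the $i$th label by zero therefore moves the $i$th fitted value by at most $H_{ii}$. So the total cost of predicting each label without seeing it is at most $2\tr H$, and one small eigenvalue makes this trace small.

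Second, on a \emph{fixed} sample, the average validation error over all splits into two halves is an average of leave-one-out errors. Among many random splits, one will thus have small validation error, and Hoeffding's inequality says that we may trust it.

\subsection{Related Work}

\paragraph{Online regression.} We know of no published simplification of the proof in \cite{GK}. The shortest route we know through existing results combines the regret bound for online kernel regression \cite{GKV,ZK,JGR} with an online-to-batch conversion \cite{CCG}. Written out as in \cite{ZK}, it needs an identity for the cumulative loss and a product formula for determinants. One must then apply martingale concentration and estimate the regret $aB+\sum_j\ln(1+m\lambda_j/a)$, where $a$ is the ridge parameter. This handles polynomial decay. For $\lambda_j=e^{-j}$, however, the sum has order at least $\log^2(B/\epsilon)$ once $aB\le\epsilon m$, so the sample size is quadratic in $\log B$. The bit count in \cite{GK} also contributes a second factor of $\log B$, which has to be absorbed in the $\tilde O$. Our argument avoids these tools and this factor.

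\paragraph{Leave-one-out bounds.} Our base predictor, which gives the query point the label zero, is a clipped version of the forecaster of Vovk \cite{Vovk} and Azoury and Warmuth \cite{AW}, kernelized in \cite{GKV}. The idea of bounding leave-one-out error by the diagonal of $H$ is also not ours. Lemma~\ref{lem:loo} is a regularized variant of the bounds of Forster and Warmuth \cite{FW} and of Mourtada, Va\v{s}kevi\v{c}ius and Zhivotovskiy \cite[Theorem 1]{MVZ}; see also \cite{Zhang03}. With this predictor, no formula for updating a matrix inverse is needed. The trace of $H$ is Zhang's effective dimension \cite{Zhang02}, which is central to \cite{GK} as well.

\paragraph{From expectation to high probability.} By exchangeability, a leave-one-out bound controls the expected risk \cite{HLW}. That is not enough here: closely related predictors have constant excess risk with constant probability \cite{MVZ}. The conversion of Aden-Ali et al.\ \cite{ACSZ} and its agnostic versions \cite{DKY,MQZ} obtain high probability from a forward martingale, a backward martingale and a final aggregation or validation step. We use validation alone. Repeated random splitting is standard in statistics, and validation estimates from several splits are analyzed in \cite{BKL,Cornec}. What we add is to apply the exchangeability argument to the splits of one fixed sample (Lemma~\ref{lem:split}). This removes both martingales, and it requires decay only for the sample actually drawn.

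\section{Preliminaries}

\textbf{Notation.} Let $\D$ be a distribution on $\X\times[0,1]$, where $\X\subseteq\mathbb{R}^n$, and let $\mathcal S=((\bx_i,y_i))_{i\in[m]}$ be an i.i.d.\ sample from $\D$. For a function $h$ and a nonempty $J\subseteq[m]$, write
\[
L(h)=\E_{(\bx,y)\sim\D}(h(\bx)-y)^2,\qquad L_J(h)=\frac1{|J|}\sum_{i\in J}(h(\bx_i)-y_i)^2 .
\]
Fix a kernel $k(\bx,\bx')=\langle\psi(\bx),\psi(\bx')\rangle$ that can be evaluated in polynomial time. The Gram matrix is $K=(k(\bx_i,\bx_j))_{i,j\in[m]}$, its principal submatrix on $J$ is $K_J$, and the eigenvalues of $K/m$ are $\lambda_1\ge\dots\ge\lambda_m\ge0$.

\subsection{Model and Assumptions}

The learner competes with a class $\cC$ of functions $\X\to[0,1]$, and may output a hypothesis outside $\cC$. Nothing is assumed about how the labels depend on the inputs. The two assumptions of \cite{GK} are as follows.

\begin{definition}[Approximation]
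$\cC$ is \emph{$\epsilon_0$-approximated with norm bound $B$} if each $c\in\cC$ has a vector $\bv$ with $\|\bv\|^2\le B$ and $|\langle\bv,\psi(\bx)\rangle-c(\bx)|\le\epsilon_0$ for all $\bx\in\X$.
\end{definition}

\begin{definition}[Eigenvalue Decay]
The sample has \emph{$(C,p)$-polynomial decay} if $\lambda_j\le Cj^{-p}$ for all $j$. It has \emph{$C$-exponential decay} if $\lambda_j\le Ce^{-j}$ for all $j$.
\end{definition}

From now on, $\cC$ is $\epsilon_0$-approximated with norm bound $B>0$.

\subsection{Standard Inequalities}

\begin{theorem}[Hoeffding \cite{Hoeffding}]
The average of $N$ independent $[0,1]$-valued random variables exceeds its expectation by more than $\gamma>0$ with probability at most $e^{-2N\gamma^2}$. The same holds for deviations below the expectation.
\end{theorem}

\begin{theorem}[Interlacing {\cite[Section 4.3]{HJ}}]
The $j$th largest eigenvalue of a principal submatrix of a real symmetric matrix is at most the $j$th largest eigenvalue of the whole matrix.
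\end{theorem}

Let $\clip(u)$ be the point of $[0,1]$ nearest to $u$. Clipping is $1$-Lipschitz and squaring is $2$-Lipschitz on $[-1,1]$. So for all $y\in[0,1]$ and $u,u'\in\mathbb{R}$,
\begin{equation}\label{eq:clip}
(\clip(u')-y)^2\le(\clip(u)-y)^2+2|u'-u|\le(u-y)^2+2|u'-u| .
\end{equation}

\section{Problem Overview}

Fix $a>0$. Ridge regression on examples $(\bx_i,y_i)_{i\in J}$, with label vector $\by$, minimizes the strictly convex function
\[
F_J(\bv)=\sum_{i\in J}(\langle\bv,\psi(\bx_i)\rangle-y_i)^2+a\|\bv\|^2 .
\]
Its gradient vanishes at $\sum_{i\in J}\alpha_i\psi(\bx_i)$ for $\alpha=(K_J+aI)^{-1}\by$. The vector of fitted values is therefore
\[
H_J\by,\qquad\text{where}\quad H_J=K_J(K_J+aI)^{-1}.
\]
The matrix $H_J$ is positive semidefinite and does not depend on the labels.

\begin{definition}[Base Predictor]\label{def:predictor}
For $T\subsetneq[m]$ and $\bx\in\X$, run ridge regression on the examples indexed by $T$ together with the extra example $(\bx,0)$. Let $h_T(\bx)$ be the fitted value at $\bx$, clipped to $[0,1]$. The \emph{validation error} of $T$ is $\err(T)=L_{[m]\setminus T}(h_T)$.
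\end{definition}

We first show that $\err(T)$ is small on average over the sets $T$ of size $\lfloor m/2\rfloor$. The learner will then try random sets and keep the best.

\section{Bounding the Validation Error}

In this section the sample is fixed and arbitrary.

\subsection{Leaving One Example Out}

\begin{lemma}\label{lem:loo}
For every nonempty $J\subseteq[m]$ and every $c\in\cC$,
\[
\frac1{|J|}\sum_{i\in J}\bigl(h_{J\setminus\{i\}}(\bx_i)-y_i\bigr)^2\le L_J(c)+2\epsilon_0+\frac{aB+2\tr H_J}{|J|}.
\]
\end{lemma}

\begin{proof}
Write $H=H_J$ and $s=|J|$. The regression that defines $h_{J\setminus\{i\}}(\bx_i)$ is the regression on $J$ with $y_i$ replaced by $0$. Hence
\[
h_{J\setminus\{i\}}(\bx_i)=\clip\bigl((H\by)_i-H_{ii}y_i\bigr).
\]
Since $0\le H_{ii}y_i\le H_{ii}$, summing \eqref{eq:clip} over $i$ gives
\[
\sum_{i\in J}\bigl(h_{J\setminus\{i\}}(\bx_i)-y_i\bigr)^2\le\|H\by-\by\|^2+2\tr H\le\min F_J+2\tr H .
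\]
Let $\bv$ approximate $c$, and put $r=\sqrt{L_J(c)}$. The triangle inequality in $\mathbb{R}^J$ gives $F_J(\bv)\le s(r+\epsilon_0)^2+aB$. Also $F_J(\mathbf 0)\le s$. Taking the better of the two and using \eqref{eq:clip} with $y=0$,
\[
\min F_J\le s\cdot\clip(r+\epsilon_0)^2+aB\le s(r^2+2\epsilon_0)+aB. \qedhere
\]
\end{proof}

\subsection{Averaging over Splits}

For $\gamma\in(0,1)$, the only property of the spectrum that we need is
\begin{equation}\label{eq:eig}
\lambda_{\lceil\gamma m\rceil}\le\gamma^2/B .
\end{equation}

\begin{lemma}\label{lem:split}
Suppose \eqref{eq:eig} holds and $a=\gamma m/B$. If $T$ is a uniformly random subset of $[m]$ of size $\lfloor m/2\rfloor$, then for every $c\in\cC$,
\[
\E_T\err(T)\le L_{[m]}(c)+2\epsilon_0+10\gamma .
\]
\end{lemma}

\begin{proof}
Choose $i$ uniformly outside $T$ and let $J=T\cup\{i\}$. By symmetry, $J$ is a uniformly random set of size $\lfloor m/2\rfloor+1\ge m/2$, and given $J$, the index $i$ is uniform in $J$. So
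\begin{equation}\label{eq:swap}
\E_T\err(T)=\E_{T,i}\bigl(h_T(\bx_i)-y_i\bigr)^2=\E_J\,\frac1{|J|}\sum_{i\in J}\bigl(h_{J\setminus\{i\}}(\bx_i)-y_i\bigr)^2 .
\end{equation}
The eigenvalues of $H_J$ are $\mu_j/(\mu_j+a)$, where $\mu_j$ is the $j$th largest eigenvalue of $K_J$. Fewer than $\gamma m$ of them have $j<\lceil\gamma m\rceil$, and these are at most $1$. By interlacing and \eqref{eq:eig}, each of the others is at most $m\lambda_j/a\le\gamma$. Thus $\tr H_J\le2\gamma m$, and
\[
aB+2\tr H_J\le5\gamma m\le10\gamma|J| .
\]
Now apply Lemma~\ref{lem:loo} inside \eqref{eq:swap}, and use $\E_JL_J(c)=L_{[m]}(c)$.
\end{proof}

\section{Putting It All Together: From Validation to Learning}

\begin{algorithm}[H]
\caption{Best of $m$ Random Splits}\label{alg:main}
\begin{algorithmic}[1]
\Statex \textbf{Input}: sample $\mathcal S$ of size $m$, accuracy $\epsilon$, norm bound $B$.
\State Set $\gamma=\epsilon/14$ and $a=\gamma m/B$.
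\State Draw $T_1,\dots,T_m$ independently and uniformly among the subsets of $[m]$ of size $\lfloor m/2\rfloor$.
\Statex \textbf{Output}: $h_{\mathcal S}=h_{T_j}$ for an index $j$ that minimizes $\err(T_j)$.
\end{algorithmic}
\end{algorithm}

\begin{theorem}[Formal for Theorem~\ref{thm:informal}]\label{thm:main}
Let $\cC$ be $\epsilon_0$-approximated with norm bound $B$. Let $\epsilon,\delta\in(0,1)$, $\gamma=\epsilon/14$ and $m\ge\frac2{\gamma^2}\ln\frac4{\gamma^2\delta}$. Assume one of the following.
\begin{enumerate}
\item The sample has $(C,p)$-polynomial decay with probability at least $1-\delta/4$, where $p>0$, and $m\ge\gamma^{-1}(CB/\gamma^2)^{1/p}$.
\item The sample has $C$-exponential decay with probability at least $1-\delta/4$, and $m\ge\gamma^{-1}\ln(CB/\gamma^2)$.
\end{enumerate}
Then Algorithm~\ref{alg:main} runs in time $\mathsf{poly}(m,n)$, and with probability at least $1-\delta$,
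\[
L(h_{\mathcal S})\le\inf_{c\in\cC}L(c)+2\epsilon_0+\epsilon .
\]
\end{theorem}

\begin{proof}
Decay bounds $\lambda_{\lceil\gamma m\rceil}$ by $C(\gamma m)^{-p}$ in the first case and by $Ce^{-\gamma m}$ in the second. By the condition on $m$, this is at most $\gamma^2/B$. So \eqref{eq:eig} fails with probability at most $\delta/4$.

Fix $c\in\cC$ with $L(c)$ within $\gamma$ of the infimum. By Hoeffding's inequality, each of the following $m+2$ inequalities fails with probability at most $e^{-\gamma^2m}$.
\begin{itemize}
\item[(a)] $L(h_{T_j})\le\err(T_j)+\gamma$, for $j\in[m]$. Here we condition on $T_j$ and the examples it indexes. This fixes $h_{T_j}$, and the other $\lceil m/2\rceil$ examples remain i.i.d.\ from $\D$.
\item[(b)] $\frac1m\sum_{j}\err(T_j)\le\E_T\err(T)+\gamma$. Here we condition on $\mathcal S$ and use the independence of the $T_j$.
\item[(c)] $L_{[m]}(c)\le L(c)+\gamma$.
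\end{itemize}
Put $u=\gamma^2m$. Since $m+2\le3u/\gamma^2$ and $u\le e^{u/2}$, these failure probabilities sum to at most $3e^{-u/2}/\gamma^2\le3\delta/4$. So (a), (b), (c) and \eqref{eq:eig} hold together with probability at least $1-\delta$. In that event, using (a), (b), Lemma~\ref{lem:split} and (c) in turn,
\[
L(h_{\mathcal S})\le\min_j\err(T_j)+\gamma\le\E_T\err(T)+2\gamma\le L_{[m]}(c)+2\epsilon_0+12\gamma\le L(c)+2\epsilon_0+13\gamma .
\]
The choice of $c$ gives the stated bound. Finally, one evaluation of a base predictor solves one linear system of size at most $m$, and the algorithm makes at most $m^2$ evaluations.
\end{proof}

\noindent\textbf{Remark (comparison with \cite{GK}).} The theorem applies to every $m$ above a threshold of order
\[
\frac{(CB)^{1/p}}{\epsilon^{1+2/p}}+\frac{\log(2/\epsilon\delta)}{\epsilon^2}
\qquad\text{or}\qquad
\frac{\log(CB)}{\epsilon}+\frac{\log(2/\epsilon\delta)}{\epsilon^2},
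\]
respectively. The implied constant is absolute for $p\ge1$, so $p$ may grow with the other parameters. The formal main theorem of \cite{GK} reaches the same conclusion from the same hypotheses together with $|k|\le M$, using $\tilde O((CB)^{1/p}\log M/\epsilon^{2+3/p})$ or $\tilde O(\log(CB)\log M/\epsilon^2)$ examples. Reading each factor in these bounds as at least $1$, as usual, both of its parts follow.

\medskip
\noindent\textbf{Remark (other spectra).} Decay enters only through \eqref{eq:eig}. The first $\lceil\gamma m\rceil-1$ eigenvalues may therefore be arbitrary, which covers the version in \cite{GK} where decay is assumed only for large indices. If $K$ has rank less than $\gamma m$, then \eqref{eq:eig} holds for every $B$.

\section{Learning Neural Networks}

The applications in \cite{GK} come from substituting known norm bounds into the main theorem, and the same substitution works here.

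\begin{corollary}
Let $\cC$ be $\epsilon$-approximated with norm bound $B=2^b$. Let $p\ge\max\{1,b\}$ and $C\le(n/\epsilon)^{\zeta p}$ for a constant $\zeta$. There is an $m_0=\mathsf{poly}(n,1/\epsilon,\log(1/\delta))$ with the following property. If a sample of size $m\ge m_0$ has $(C,p)$-polynomial decay with probability at least $1-\delta/4$, then with probability at least $1-\delta$, Algorithm~\ref{alg:main} agnostically learns $\cC$ to error $3\epsilon$ in time $\mathsf{poly}(m,n)$.
\end{corollary}

\begin{proof}
Apply Theorem~\ref{thm:main} with $\epsilon_0=\epsilon$, noting that $\gamma^{-1}(CB/\gamma^2)^{1/p}\le2(n/\epsilon)^\zeta/\gamma^3$.
\end{proof}

For example, a single ReLU with weight vector of norm at most one on the unit sphere has $b=O(1/\epsilon)$ for the kernel $\sum_{i=0}^d(\bx\cdot\bx')^i$ of degree $d=O(1/\epsilon)$ \cite{GKKT}. It is thus learnable in polynomial time when $p\ge\xi/\epsilon$ for a large enough constant $\xi$. The values of $b$ for deeper ReLU and sigmoid networks come from \cite{GKKT,ZLJ} and are listed in \cite[Section 7]{GK}.

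\section{Conclusions and Future Work}

Learnability under eigenvalue decay follows from the linearity of ridge regression, one small eigenvalue, and validation on random splits. The simplicity has a computational cost. A direct implementation of Algorithm~\ref{alg:main} uses $O(m^5)$ arithmetic operations, against $O(m^3)$ in \cite{GK}, and it does not produce a sparse hypothesis or a compression scheme. It would be interesting to know whether an equally short argument can reduce the $1/\epsilon^2$ term in the sample size, which comes only from Hoeffding's inequality, to $1/\epsilon$.

\end{document}
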